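\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\Ld}{\mathcal{L}_{data}}
\newcommand{\Lp}{\mathcal{L}_{ODE}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A critical batch size for conflict-gated training of physics-informed epidemiological models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-gated gradient scaling (CGGS) trains a physics-informed model by matching the length of the physics gradient to that of the data gradient and damping it with a sigmoid $\phi$ of their cosine. The method is known to reach stationary points of the data loss. With noisy observations such points fit the noise, so we ask whether the gate ever enforces the differential equation. The answer depends on the fraction $\rho$ of the data used in each step, and it changes abruptly at $\rho_*=s_*^2$, where $s_*=\phi(-s_*)$. For the published gate, $\rho_*\approx1/18$. We prove this for the nonlinear SEIR model on a grid of $d$ times, with $n$ noisy reports of the infected compartment alone and arbitrary initialization. Below $\rho_*$, training finds the maximum-likelihood SEIR trajectory, and the squared error is of order $1/n$. Above $\rho_*$, and in particular for full batches, the squared error is of order $d/n$ and the limiting physics loss diverges with $n$. If the SEIR model is wrong, the squared error is still $O(d/n)$. The same threshold governs convergent runs for general linear physics with features of large effective dimension. The cause is that mini-batch noise turns the gate into a discrepancy principle that needs no knowledge of the noise level.
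\end{abstract}

\section{Introduction}

Compartmental models describe an outbreak with very few degrees of freedom. Once the rates are known, a solution of the susceptible-exposed-infected-removed (SEIR) equations is determined by three numbers. This rigidity is what allows an epidemic curve to be recovered accurately from noisy reports. Physics-informed neural networks (PINNs) \cite{raissi} try to pass the benefit on to a flexible model by adding the residual of the equations to the data loss.

How much of the benefit survives depends on the weight of the residual, and this weight is often set from the gradients during training. Learning rate annealing \cite{wang} uses their magnitudes, and Du et al.\ \cite{du} use their cosine. Golooba and Woldegerima \cite{gw} combined the two ideas in conflict-gated gradient scaling (CGGS). They proved that the full-batch method without smoothing reaches stationary points of the data loss, and they argued from experiments that the physics loss becomes small too. Their theorem does not address the second claim. Indeed, a flexible model that minimizes the data loss reproduces the noise. This leads to our question: \emph{when does gated training end at a solution of the differential equation?}

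Two lines of work come close to this question. The first is the statistical theory of physics-penalized regression. It gives efficient estimation for ordinary differential equations when the weight grows quickly \cite{qi}, fast and minimax rates for linear physics \cite{kernel,doumeche,approx}, and root-$n$ estimation of coefficients after debiasing \cite{atchade}. These results concern estimators built from penalized losses, not weights produced by gradient balancing. In \cite{kernel,approx} the weights are tuned with the unknown model error or noise level. The second line studies gradient-combination rules with mini-batches. Such rules are nonlinear in the gradients and therefore biased \cite{liu}, and methods have been designed to remove the bias \cite{fernando,hsieh}.

We show that for CGGS this bias is what enforces the physics. The length of a mini-batch gradient contains an estimate of the noise level, and the gate compares the misfit with that estimate. Our contributions are the following.
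\begin{enumerate}
\item For arbitrary smooth losses, including those of networks, we show that mini-batch CGGS obeys a discrepancy principle with an explicit error term. Its level is set by the solution $s_*$ of $s=\phi(-s)$ (Theorem~\ref{thm:general}).
\item For the nonconvex SEIR loss on a time grid, with two hidden compartments, we prove a sharp transition at the batch fraction $\rho_*=s_*^2$ (Theorem~\ref{thm:main}). Below it, training finds the maximum-likelihood trajectory from every starting point. Above it, training fits the noise.
\item We show that the same threshold appears for linear physics with general features (Theorem~\ref{thm:linear}).
\end{enumerate}
To our knowledge, these are the first results that determine the statistical error of a gradient-balancing rule.

\section{Mathematical formulation}

\subsection{The update rule}

Let $\theta$ range over a finite-dimensional inner product space. Let $\Ld=n^{-1}\sum_{i=1}^n\ell_i$, where the $\ell_i$ and the physics loss $\Lp$ are $C^2$. Write $g=\nabla\Ld$ and $h=\nabla\Lp$. At each step, every observation enters the batch independently with probability $\rho\in(0,1]$. The batch gradient is
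\[
G=\frac1{\rho n}\sum_{i=1}^n\chi_i\nabla\ell_i(\theta),\qquad \chi_i\sim\mathrm{Bernoulli}(\rho).
\]
With $\phi(s)=1/(1+e^{-\kappa s})$, the CGGS update is
\begin{equation}\label{eq:update}
\begin{gathered}
\lambda_k=\frac{\|G_k\|}{\|h_k\|+\epsilon}\,\phi\!\left(\frac{\ip{G_k}{h_k}}{\|G_k\|\|h_k\|}\right),\qquad
\hat\lambda_k=\alpha\hat\lambda_{k-1}+(1-\alpha)\lambda_k,\\
\theta_{k+1}=\theta_k-\eta_k(G_k+\hat\lambda_kh_k).
\end{gathered}
\end{equation}
Here $\hat\lambda_{-1}=1$, and the cosine is zero if either vector vanishes. The rule of \cite{gw} is the case $\rho=1$, used there with $\kappa=5$. As in the convergence analysis of that paper, we use the exact cosine and omit the penalty for logical constraints.

\begin{assumption}[Hyperparameters]\label{ass:hyper}
Throughout, $\epsilon>0$, $0\le\alpha<1$ and $0\le\kappa\le5$. The steps $\eta_k>0$ are nonincreasing, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.
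\end{assumption}

\subsection{The compartmental constraint}\label{sec:seir}

We measure compartments as fractions of the population, eliminate $R=1-S-E-I$, and rescale time to $[0,1]$. The rates $\beta,\sigma,\gamma>0$ are known, and the initial state is not. As in discrete-loss methods \cite{odil}, the parameters are the values $\theta=(S,E,I)\in(\mathbb R^d)^3$ at the times $t_j=(j-1)/d$. For sequences on the grid we use
\[
\ip vw=\frac1d\sum_jv_j\cdot w_j,\qquad \|v\|_\infty=\max_j|v_j|,\qquad (Dv)_j=d(v_{j+1}-v_j).
\]
The residual, evaluated at $j=1,\dots,d-1$, and the physics loss are
\[
\F(\theta)=\bigl(DS+\beta SI,\;\; DE-\beta SI+\sigma E,\;\; DI-\sigma E+\gamma I\bigr),\qquad \Lp=\tfrac12\|\F\|^2 .
\]
The zeros of $\F$ are the Euler trajectories of the SEIR system.

\subsection{The observations}

Only $I$ is observed. At each time there are $q=n/d$ reports $y_{jl}=\mu_j+\xi_{jl}$, with independent errors $\xi_{jl}\sim\mathcal N(0,\nu^2)$ and unknown $\nu>0$. We take $\ell_{jl}=\frac12(I_j-y_{jl})^2$. Let $\bar y_j$ be the mean report at $t_j$, and let $\hat\nu^2=n^{-1}\sum_{j,l}(y_{jl}-\bar y_j)^2$. Then
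\begin{equation}\label{eq:data}
g=(0,0,I-\bar y),\qquad \Ld=\tfrac12\|g\|^2+\tfrac12\hat\nu^2 .
\end{equation}

\section{Gradient conflict under mini-batch noise}

This section applies to arbitrary $C^2$ losses. Expectations are over the batch.

\subsection{The averaged gate}

Since $\phi(-s)-s$ is strictly decreasing, there is a unique $s_*\in(0,\frac12]$ with
\[
s_*=\phi(-s_*).
\]
We call $\rho_*=s_*^2$ the \emph{critical batch fraction}. For $\kappa=5$, $s_*\approx0.2355$ and $\rho_*\approx0.0555$. At a point $\theta$, define
\begin{equation}\label{eq:Gamma}
A=\frac1{n^2}\sum_i\|\nabla\ell_i\|^2,\qquad
\Gamma^2=\E\|G\|^2=\|g\|^2+\frac{1-\rho}{\rho}A,\qquad r=\frac{\|g\|}{\Gamma}.
\end{equation}
The ratio $r$ measures how much of the batch gradient is signal. Fluctuations are measured by
\[
\Lambda^2=\max\Bigl\{\Var\|G\|,\ \sup_{\|v\|=1}\Var\ip Gv\Bigr\},\qquad \delta=\frac{4\Lambda}{\Gamma}.
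\]
We set $r=\delta=0$ if $\Gamma=0$. Note that $\delta=0$ for full batches.

\begin{lemma}[Concentration of the gate]\label{lem:conc}
Let $\Gamma>0$, let $u$ be a unit vector, and put $m(u)=\E\bigl[\|G\|\,\phi(\ip Gu/\|G\|)\bigr]$. Then
\[
\bigl|m(u)-\Gamma\phi(\ip gu/\Gamma)\bigr|\le\Gamma\delta,
\qquad
\Lambda^2\le\frac1{(\rho n)^2}\sup_{\|v\|=1}\sum_i\ip{\nabla\ell_i}{v}^2 .
\]
\end{lemma}

\begin{proof}
On the convex cone $|y|\le x$, the function $x\phi(y/x)$ has partial derivatives $\phi(s)-s\phi'(s)$ and $\phi'(s)$, where $s=y/x$. They are bounded in absolute value by $1+1/e$ and $5/4$. Moreover,
\[
\E(\|G\|-\Gamma)^2=2\Gamma(\Gamma-\E\|G\|)=\frac{2\Gamma\Var\|G\|}{\Gamma+\E\|G\|}\le2\Lambda^2 .
\]
Comparing the values at $(\|G\|,\ip Gu)$ and $(\Gamma,\ip gu)$ gives an expected difference of at most $(\sqrt2(1+1/e)+5/4)\Lambda\le4\Lambda$.

The right side of the second inequality is the squared operator norm of $\chi\mapsto G$, and both $\|G\|$ and $\ip Gv$ are convex in $\chi$. The claim follows from the convex Poincar\'e inequality: a convex $c$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $c^2$ \cite[Theorem 3.17]{blm}.
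\end{proof}

\subsection{The data regime and the physics regime}

Let $\bar\lambda(\theta)$ be the expectation of $\lambda_k$ given $\theta_k=\theta$. The mean update direction is $V=g+\bar\lambda h$. If $h\ne0$, we write $u=h/\|h\|$, so that
\[
V=g+\frac{\|h\|}{\|h\|+\epsilon}\,m(u)\,u .
\]
We always have $\bar\lambda\|h\|\le\Gamma$, and $\bar\lambda>0$ whenever $\Gamma>0$.

\begin{proposition}[Switching at $s_*$]\label{prop:switch}
Let $\Gamma>0$.
\begin{enumerate}[(a)]
\item If $r\ge s_*$, then $\ip gV\ge\Gamma\|g\|\,(r-s_*-\delta)$.
\item If $h\neq0$ and $\ip hV\le0$, then $-\ip gu\ge\Gamma\,(s_*-\delta-\epsilon/\|h\|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:gate}
s\phi(-s)\le s_*\max(s,s_*)\qquad(s\ge0).
\end{equation}
For $s\ge s_*$ this follows from monotonicity of $\phi$. The number $z=\kappa s_*$ solves $z(1+e^z)=\kappa\le5$, so $z<1.2$. Hence on $[0,s_*]$ we have $\kappa s\phi(s)\le1.2/(1+e^{-1.2})<1$. The derivative of $s\phi(-s)$ is $\phi(-s)(1-\kappa s\phi(s))$, which is therefore positive on that interval. This proves \eqref{eq:gate}.

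For $h\ne0$ put $s=-\ip gu/\Gamma\le r$. If $h=0$ or $s\le0$, then $\ip gV\ge\|g\|^2$ and (a) holds. Otherwise Lemma~\ref{lem:conc} and \eqref{eq:gate} give
\[
\ip gV\ge\Gamma^2\bigl(r^2-s\phi(-s)-s\delta\bigr)\ge\Gamma^2r\,(r-s_*-\delta).
\]
In (b) we may assume $s<s_*$, so that $\phi(-s)\ge s_*$. Since $m(u)\le\Gamma$,
\[
0\ge\ip uV\ge-\Gamma s+m(u)-\Gamma\epsilon/\|h\|\ge\Gamma\bigl(-s+s_*-\delta-\epsilon/\|h\|\bigr).\qedhere
\]
\end{proof}

Up to the stated errors, there are thus two regimes, whatever the angle between $g$ and $h$.
\begin{itemize}
\item \textbf{Data regime ($r>s_*$):} the mean step is a descent direction for $\Ld$. Full-batch training is in this regime whenever $g\neq0$.
\item \textbf{Physics regime ($r<s_*$):} the mean step is a descent direction for $\Lp$.
\end{itemize}
By \eqref{eq:Gamma}, the physics regime is the set where $\|g\|^2<a^2A$, with
\begin{equation}\label{eq:a}
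a=\sqrt{\frac{\rho_*}{1-\rho_*}\cdot\frac{1-\rho}{\rho}} .
\end{equation}
If the residuals are pure noise, the $\nabla\ell_i$ are independent and centred, so $\|g\|^2$ and $A$ have the same mean over the data. This suggests a transition at $a=1$, that is, at $\rho=\rho_*$. Sections~\ref{sec:conv} and~\ref{sec:lin} prove it.

\subsection{Limit points and the discrepancy principle}

Let $\Omega$ be the set of limit points of $(\theta_k)$. The field $V$ need not be a gradient, so we study $\Omega$ through the maxima of several functions.

\begin{lemma}[Maxima on the limit set]\label{lem:max}
Almost surely on the event that $(\theta_k)$ is bounded, the following holds. For every $C^1$ function $W$, every maximizer of $W$ on $\Omega$ satisfies $\ip{\nabla W}{V}=0$.
\end{lemma}

\begin{proof}
We use the following consequence of Bena\"im's limit set theorem \cite[Theorem 1.2]{benaim}. Suppose that $V$ is locally Lipschitz, the sequence $\theta_{k+1}=\theta_k-\eta_k(V(\theta_k)+U_k)$ is bounded, and $\sum\eta_kU_k$ converges. Then $\Omega$ is compact and invariant, in both time directions, under $\dot\theta=-V$. Along the orbit through a maximizer, $W$ then has a maximum at time zero, which gives the claim.

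The map $(G,h)\mapsto\|G\|\phi(\cos(G,h))h$ is continuous. Where $G,h\ne0$, its two partial derivatives are $O(\|h\|)$ and $O(\|G\|)$. It is thus locally Lipschitz, and so is $V$, since there are finitely many batches. By \eqref{eq:update},
\[
U_k=\bigl(G_k+\lambda_kh_k-V(\theta_k)\bigr)+\frac{\alpha}{1-\alpha}(\hat\lambda_{k-1}-\hat\lambda_k)h_k .
\]
The first term is a martingale difference bounded by a continuous function of $\theta_k$. Its sum with weights $\eta_k$ converges almost surely on bounded runs. On such runs $\hat\lambda_k$ is bounded and $h_{k+1}-h_k=O(\eta_k)$. Hence $\eta_kh_k$ tends to zero and has bounded variation. Summation by parts shows that the weighted sum of the second term converges too.
\end{proof}

\begin{thm}[Discrepancy principle]\label{thm:general}
Almost surely on the event that $(\theta_k)$ is bounded:
\begin{enumerate}[(a)]
\item every maximizer of $\Ld$ on $\Omega$ satisfies $r\le s_*+\delta$;
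\item every maximizer of $\Lp$ on $\Omega$ with $\Gamma>0$ satisfies $\|h\|\,(s_*-\delta-r)\le\epsilon$.
\end{enumerate}
If $\theta_k$ converges, both statements apply to its limit, which also satisfies $g+\bar\lambda h=0$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:max} to $\Ld$ and $\Lp$, and use Proposition~\ref{prop:switch} with $-\ip gu\le\Gamma r$. If $\Omega$ is a single point, apply the lemma to all linear functions.
\end{proof}

Thus, when $\delta$ and $\epsilon$ are small and $\Gamma>0$, a convergent run either makes the physics loss nearly stationary or ends with $\|g\|\approx a\sqrt A$. Choosing a weight so that the misfit is a fixed multiple of the noise level is Morozov's discrepancy principle \cite{morozov}.

\section{Convergence analysis for the SEIR model}\label{sec:conv}

We return to the model of Section~\ref{sec:seir}. The first assumption below is in force throughout this section.

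\begin{assumption}[Scaling]\label{ass:scale}
As $n\to\infty$, we have $\sqrt n=o(d)$, $d=o(n/\log^2n)$ and $0<\epsilon\le1/n$. The rates and $\nu,\rho,\kappa,\alpha$ are fixed.
\end{assumption}

\begin{assumption}[Correct physics]\label{ass:true}
$\mu_j=I^*(t_j)$, where $(S^*,E^*,I^*)$ is a fixed solution of the SEIR differential equations on $[0,1]$ with $I^*\not\equiv0$.
\end{assumption}

All statements in this section hold on an event for the reports whose probability tends to one. On that event they hold for every $\theta_0$, almost surely with respect to the batches. \emph{If $\alpha>0$, we consider only bounded runs}, in the spirit of the bounded-gradient assumption of \cite{gw}. If $\alpha=0$, there is no such restriction. The constants $C,c,c_0>0$ do not depend on $n,d,\epsilon$ or $\theta_0$. We put
\[
\tau=\nu\sqrt{d/n},\qquad K=2\tau\sqrt{\log n},
\]
both of which tend to zero. The variables $\bar y_j-\mu_j$ are independent $\mathcal N(0,\tau^2)$, so $\|\bar y-\mu\|=(1+o(1))\tau$.

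\subsection{The misfit and boundedness of the iterates}

Here $A=(d/n)(\|g\|^2+\hat\nu^2)$ and $\hat\nu=\nu+o(1)$. Equation \eqref{eq:Gamma} and Lemma~\ref{lem:conc} give
\[
\Gamma^2=\|g\|^2+\frac{(1-\rho)d}{\rho n}\bigl(\|g\|^2+\hat\nu^2\bigr),\qquad
\Lambda^2\le\frac{d\|g\|^2+\max_{j,l}\xi_{jl}^2}{\rho^2n}.
\]
Hence $\sup_\theta\delta^2\le C(d/n+\log n/d)$. We can therefore fix numbers $\delta_n$ with
\begin{equation}\label{eq:deltan}
\sup_\theta\delta\le\delta_n,\qquad \log^{-2}n\le\delta_n=o(1/\log n).
\end{equation}
For $\rho<1$, the ratio $r$ is a strictly increasing function of $\|g\|$. Let $\tau_\pm$ be the values of $\|g\|$ at which $r=s_*\pm2\delta_n$. For $\rho=1$, put $\tau_\pm=0$. In both cases $\tau_\pm=(a+o(1))\tau$.

\begin{lemma}[Misfit and boundedness]\label{lem:misfit}
For every $\mu$, $\limsup_k\|I_k-\bar y\|\le\tau_+$. Under Assumption~\ref{ass:true}, the iterates are bounded.
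\end{lemma}

\begin{proof}
For bounded runs the first claim follows from Theorem~\ref{thm:general}(a) and \eqref{eq:data}. It remains to treat $\alpha=0$. The function $\Psi=\frac12(\|g\|-\tau_+)_+^2$ is half the squared distance to a convex set, so its gradient is $1$-Lipschitz. Where $\Psi>0$, Proposition~\ref{prop:switch}(a) gives $\ip gV\ge\delta_n\|g\|^2$, and hence $\ip{\nabla\Psi}V\ge2\delta_n\Psi$. A step has length at most $2\eta_k\|G_k\|$, and $\Gamma^2\le C(1+\Psi)$. Thus
\[
\E[\Psi_{k+1}\mid\theta_0,\dots,\theta_k]\le(1+C\eta_k^2)\Psi_k-2\delta_n\eta_k\Psi_k+C\eta_k^2 .
\]
By the almost-supermartingale theorem \cite{rs}, $\Psi_k$ converges and $\sum\eta_k\Psi_k<\infty$. Therefore $\Psi_k\to0$.

For fixed $I$, the residual is affine in $z=(S,E)$, with linear part
\[
z\mapsto(DS+\beta IS,\;DE-\beta IS+\sigma E,\;-\sigma E).
\]
This map is injective if $I_j\ne0$ for some $j\le d-2$. Indeed, an element of its kernel has $E_j=0$ for $j<d$, then $I_jS_j=0$ for $j\le d-2$, then $S_1=\dots=S_{d-1}=0$, and finally $S_d=E_d=0$. Under Assumption~\ref{ass:true}, the condition holds on the whole ball $\|I-\bar y\|\le\tau_++\tau$, which eventually contains $I_k$. By compactness, there is $Z$ such that $\ip z{\nabla_z\Lp}\ge0$ whenever $I$ is in this ball and $\|z\|\ge Z$. Only the physics term moves $z$, by at most $\eta_k\|G_k\|=O(\eta_k)$ for fixed $n$. So $\|z_{k+1}\|^2\le\|z_k\|^2+O(\eta_k^2)$ for all large $k$ with $\|z_k\|\ge Z$, and $(z_k)$ is bounded.
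\end{proof}

\subsection{Control of the hidden compartments}

In this subsection and the next, Assumption~\ref{ass:true} holds. Let $\theta^\circ$ be the Euler trajectory with the true initial state. It satisfies $\F(\theta^\circ)=0$ and is within $O(1/d)=o(n^{-1/2})$ of the true solution. Put $\Delta=\theta-\theta^\circ$ and $\zeta=\bar y-I^\circ$, so that $g_I=\Delta_I-\zeta$. Gaussian tail bounds and Lemma~\ref{lem:misfit} give
\begin{equation}\label{eq:zeta}
\|\zeta\|=(1+o(1))\tau,\qquad\|\zeta\|_\infty\le K,\qquad \|\Delta_I\|\le C\tau\le K\ \text{ on }\Omega .
\end{equation}
Let $L_\theta$ be the derivative of $\F$ at $\theta$, and let $L=L_{\theta^\circ}$. Then $\ip hv=\ip\F{L_\theta v}$. With $Q(v,w)=\beta v_Sw_I\,(1,-1,0)$, we have the exact identities
\begin{equation}\label{eq:Q}
\F(\theta+v)=\F(\theta)+L_\theta v+Q(v,v),\qquad L_{\theta+w}v=L_\theta v+Q(v,w)+Q(w,v).
\end{equation}
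It is known that $I$ determines the other compartments (see \cite{komatsu}). We need a version that is uniform in $d$.

\begin{lemma}[Observability]\label{lem:obs}
There is $c_0>0$ such that the following hold for large $d$.
\begin{enumerate}[(a)]
\item If $\|\Delta\|\le c_0$, then $L_\theta$ has a right inverse with $\|L_\theta^+f\|_\infty\le C\|f\|$, and $\|\F(\theta)\|\le C\|h(\theta)\|$.
\item If $\|\Delta\|\le c_0$, then $\|v\|_\infty+\|Dv\|\le C(\|L_\theta v\|+\|v_I\|)$ for all $v$.
\item If $\|\Delta_I\|\le c_0$, then $\|\Delta\|_\infty+\|D\Delta\|\le C(\|\F(\theta)\|+\|\Delta_I\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(L_\theta v)_j=(Dv)_j+B_jv_j$ with matrices satisfying $|B_j|\le C(1+|\theta_j|)$. Solving $L_\theta v=f$ forward from $v_1=0$ gives $\|v\|_\infty\le\exp(d^{-1}\sum_j|B_j|)\|f\|$. Then $\|\F\|^2=\ip h{L_\theta^+\F}\le C\|h\|\|\F\|$, which proves (a).

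Consider a solution of the differential equations linearized about $(S^*,E^*,I^*)$, with $v_I\equiv0$. The third equation gives $v_E\equiv0$, the second gives $I^*v_S\equiv0$, and the first shows that $v_S$ is constant. Hence $v\equiv0$. Elements of $\ker L$ converge to solutions of the linearized equations as $d\to\infty$, uniformly over initial values on the unit sphere. By compactness of that sphere, $\|v\|_\infty\le C\|v_I\|$ on $\ker L$. Applying this to $v-L^+Lv$, and using $\|Dv\|\le\|Lv\|+C\|v\|$, proves (b) at $\theta^\circ$.

For the general case of (b), use $\|(L_\theta-L)v\|\le Cc_0\|v\|_\infty$. For (c), use $\|L\Delta\|\le\|\F(\theta)\|+Cc_0\|\Delta\|_\infty$. In both cases the last term is absorbed when $c_0$ is small.
\end{proof}

The data gradient exerts no force on $S$ and $E$, and $\Lp$ need not decrease during training. We control these compartments by truncating $\Delta_I$ at the noise level, as in Stampacchia's proof of the maximum principle.

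\begin{lemma}[Localization]\label{lem:hidden}
If $\rho<1$, then $\|\Delta\|\le CK$ on $\Omega$.
\end{lemma}

\begin{proof}
Write $\Delta_I=U+J$, where $U$ is $\Delta_I$ clipped entrywise to $[-K,K]$. Put $v=(\Delta_S,\Delta_E,J)$. The function $W=\frac12\|v\|^2$ is $C^1$ with gradient $v$. Since $\|\zeta\|_\infty\le K$, we have $\ip vg=\ip J{\Delta_I-\zeta}\ge0$. Take a maximizer of $W$ on $\Omega$. As $\bar\lambda>0$, Lemma~\ref{lem:max} gives $\ip hv\le0$ there.

Let $Y=\|Lv\|+K$. By \eqref{eq:zeta} and Lemma~\ref{lem:obs}(b) at $\theta^\circ$, we have $\|v\|_\infty+\|Dv\|\le CY$. By \eqref{eq:Q},
\begin{align*}
\F(\theta)&=Lv+(0,0,DU)+e_1, & \|e_1\|&\le CK+CKY,\\
L_\theta v&=Lv+e_2, & \|e_2\|&\le CKY,
\end{align*}
where $e_2=\beta v_S(\Delta_I+J)(1,-1,0)$ has third component zero. The contribution of $DU$ to $\ip\F{L_\theta v}$ is therefore
\[
\ip{DU}{DJ}+\ip{DU}{\gamma J-\sigma v_E}.
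\]
The first term is nonnegative, because $U$ and $J$ are nondecreasing functions of $\Delta_I$. Summation by parts gives $|\ip{DU}w|\le K(2\|w\|_\infty+\|Dw\|)$ for every $w$, so the second term is at least $-CKY$. Thus
\[
0\ge\ip hv\ge\|Lv\|^2-CKY-CKY^2 .
\]
It follows that $Y^2\le CKY+CKY^2$, and so $Y\le CK$ for large $n$. Hence $\|v\|\le CK$ at the maximizer, and therefore on all of $\Omega$. Finally, $\|\Delta\|\le\|v\|+K$.
\end{proof}

\subsection{Enforcement of the physics}

\begin{lemma}[Vanishing residual]\label{lem:res}
If $\rho<\rho_*$, then $\|\F\|\le C\epsilon\log^2n$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $\theta$ maximize $\Lp$ on $\Omega$. By Lemmas~\ref{lem:hidden} and~\ref{lem:obs}(a), $\|\F\|\le C\|h\|$. So it suffices to prove $\|h\|\le\epsilon/\delta_n$. Suppose otherwise. Lemma~\ref{lem:max}, Proposition~\ref{prop:switch}(b) and Lemma~\ref{lem:misfit} give
\[
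(s_*-2\delta_n)\Gamma\le-\ip gu\le\|g\|\le(s_*+2\delta_n)\Gamma .
\]
Hence $\|g\|\ge\tau_-$ and $-\ip gu\ge(1-C\delta_n)\|g\|$. Since $g$ has only an $I$ component, the $(S,E)$ part of $u$ has norm at most $C\sqrt{\delta_n}$. Using $\Delta_I=g_I+\zeta$, Lemma~\ref{lem:hidden} and \eqref{eq:deltan}, we obtain
\begin{equation}\label{eq:neg}
\ip u\Delta\le-(1-C\delta_n)\tau_-+\|\zeta\|+C\sqrt{\delta_n}\,K=-(a-1+o(1))\,\tau .
\end{equation}
The right side is negative, because $\rho<\rho_*$ means $a>1$.

On the other hand, \eqref{eq:Q} gives $L_\theta\Delta=\F+Q$ with $Q=Q(\Delta,\Delta)$. Thus $\ip h\Delta=\|\F\|^2+\ip\F Q$. As this is negative, $\|\F\|\le\|Q\|$. Lemma~\ref{lem:obs}(c) now yields
\[
\|Q\|\le C\tau\|\Delta\|_\infty\le C\tau(\|Q\|+\tau),
\]
so $\|Q\|\le C\tau^2$. Consequently $\ip u\Delta\ge-\|Q\|\|\F\|/\|h\|\ge-C\tau^2$. This contradicts \eqref{eq:neg} for large $n$.
\end{proof}

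Let $\hat\theta$ minimize $\Ld$ subject to $\F=0$, and put $\hat L=L_{\hat\theta}$. This is the maximum-likelihood fit among the discrete SEIR trajectories. The next lemma is the usual nonlinear least-squares expansion, which we include for uniformity in $d$.

\begin{lemma}[The maximum-likelihood trajectory]\label{lem:mle}
The minimizer exists, $g(\hat\theta)\perp\ker\hat L$, and $\|\hat\theta-\theta^\circ\|_\infty\le C\|\hat I-I^\circ\|\le C\tau$. Moreover, $n\|\hat I-\mu\|^2/\nu^2$ converges in distribution to $\chi^2_3$.
\end{lemma}

\begin{proof}
A zero of $\F$ that fits at least as well as $\theta^\circ$ has $\|\Delta_I\|\le2\|\zeta\|$. Lemma~\ref{lem:obs}(c) gives the stated bound and, by compactness, existence. Since $\hat L$ is onto, the orthogonality is the Lagrange condition.

Now let $\Delta=\hat\theta-\theta^\circ$, and let $P$ be the orthogonal projection onto $\{v_I:v\in\ker L\}$. This space is deterministic and has dimension three by Lemma~\ref{lem:obs}(b). For $v\in\ker L$, the vector $v-\hat L^+\hat Lv$ lies in $\ker\hat L$, and $\|\hat Lv\|\le C\|\Delta_I\|\|v_I\|$. The Lagrange condition and $\|g(\hat\theta)\|\le\|\zeta\|$ give $\|P(\Delta_I-\zeta)\|\le C\tau\|\Delta_I\|$. Also $\Delta-L^+L\Delta\in\ker L$ and $\|L\Delta\|=\|Q(\Delta,\Delta)\|\le C\tau\|\Delta_I\|$, so $\|\Delta_I-P\Delta_I\|\le C\tau\|\Delta_I\|$. Hence $\|\Delta_I\|=(1+o(1))\|P\zeta\|$. To conclude, note that $n\|P(\bar y-\mu)\|^2/\nu^2$ has the $\chi_3^2$ law and that $\|\mu-I^\circ\|=o(n^{-1/2})$.
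\end{proof}

\subsection{The critical batch fraction}

\begin{thm}[Sharp transition]\label{thm:main}
Let Assumptions~\ref{ass:hyper} and~\ref{ass:scale} hold, and let $a$ be given by \eqref{eq:a}. With probability tending to one over the reports, the following statements hold for every $\theta_0$. They hold almost surely if $\alpha=0$, and almost surely on the event of bounded iterates if $\alpha>0$.
\begin{enumerate}[(a)]
\item \textbf{Small batches.} If $\rho<\rho_*$ and Assumption~\ref{ass:true} holds, then
\[
\limsup_{k\to\infty}\ \bigl(\|\theta_k-\hat\theta\|_\infty+\|\F(\theta_k)\|\bigr)\le C\epsilon\log^2n .
\]
\item \textbf{Large batches.} If $\rho_*<\rho\le1$ and Assumption~\ref{ass:true} holds, then $a<1$ and
\[
\liminf_{k\to\infty}\|I_k-\mu\|^2\ge(1-a-o(1))^2\,\frac{\nu^2d}{n},\qquad
\liminf_{k\to\infty}\Lp(\theta_k)\ge c\,\frac{d^3}{n}.
\]
\item \textbf{Arbitrary curves.} For every $\rho\in(0,1]$ and every $\mu$,
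\[
\limsup_{k\to\infty}\|I_k-\mu\|^2\le(1+a+o(1))^2\,\frac{\nu^2d}{n}.
\]
\end{enumerate}
In case (a), $\limsup_k n\|I_k-\mu\|^2/\nu^2$ converges in distribution to $\chi^2_3$, and all compartments are recovered uniformly on the grid with error $O_P(n^{-1/2})$.
\end{thm}

\begin{proof}
Part (c) and the first bound in (b) follow from Lemma~\ref{lem:misfit}, the estimate $\|\bar y-\mu\|=(1+o(1))\tau$, and the triangle inequality.

For the second bound in (b), fix an integer $p$ with $\sqrt{1-1/p}>a$. Cut the grid into consecutive blocks of $p$ nodes, the last possibly shorter. Let $T$ be the orthogonal projection that subtracts the mean on each block. Its rank is $d-\lceil d/p\rceil$, so $\|T\zeta\|=(\sqrt{1-1/p}+o(1))\tau$. On $\Omega$, the discrete Poincar\'e inequality gives
\[
\frac pd\|D\Delta_I\|\ge\|T\Delta_I\|\ge\|T\zeta\|-\tau_+\ge c\tau .
\]
By Lemma~\ref{lem:obs}(c) and \eqref{eq:zeta}, $\|\F\|\ge cd\tau$ for large $n$, as required.

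For (a), let $\omega=\max_\Omega\|\F\|$. Lemma~\ref{lem:res} gives $\omega\le C\epsilon\log^2n\le\tau$. For $\theta\in\Omega$, put $x=\theta-\hat\theta$, and let $v$ be the orthogonal projection of $x$ onto $\ker\hat L$. Lemmas~\ref{lem:obs}(c) and~\ref{lem:mle} give $\|x\|_\infty\le C\tau$. Since $\hat Lx=\F(\theta)-Q(x,x)$,
\begin{equation}\label{eq:normal}
\|\hat Lx\|\le\omega+C\tau\|x\|,\qquad \|x-v\|\le\|\hat L^+\hat Lx\|\le C\omega+C\tau\|x\| .
\end{equation}
In particular, $\|x\|\le C\omega+2\|v\|$ on $\Omega$.

Now let $\theta$ maximize $\frac12\|v\|^2$ on $\Omega$. By Lemma~\ref{lem:max}, $\ip vg=-\bar\lambda\ip vh$. The Lagrange condition gives $\ip vg=\ip{v_I}{x_I}$. Lemma~\ref{lem:obs} gives $\|v\|_\infty\le C\|v_I\|$ and
\[
|\ip vh|=|\ip\F{(L_\theta-\hat L)v}|\le C\|h\|\,\|x\|\,\|v_I\| .
\]
Since $\bar\lambda\|h\|\le\Gamma\le C\tau$ on $\Omega$, we get
\[
\|v_I\|^2\le\|v_I\|\,\|x-v\|+C\tau\|x\|\,\|v_I\| .
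\]
With \eqref{eq:normal}, this yields $\|v\|\le C\omega+C\tau\|v\|$. So $\|v\|\le C\omega$ at the maximizer, and hence on $\Omega$. Therefore $\|x\|\le C\omega$ on $\Omega$. Lemma~\ref{lem:obs}(b) at $\hat\theta$ and \eqref{eq:normal} improve this to $\|x\|_\infty\le C\omega$, which proves (a). The final assertions follow from Lemma~\ref{lem:mle}, because $\epsilon\log^2n=o(n^{-1/2})$.
\end{proof}

\begin{remark}[Convergence target]
Since $d^3/n\to\infty$, part (b) shows that full-batch CGGS does not drive both losses to zero in this model, even when the equations are exactly right. This is consistent with the theorem of \cite{gw}, which concerns only $\Ld$. It does not contradict their finite-time experiments with a network.
\end{remark}

\begin{remark}[Role of the gate]
Without the gate ($\phi\equiv1$) and with $\epsilon=0$, we have $\ip uV=\ip gu+\E\|G\|\ge0$ wherever $h\neq0$. The mean dynamics then never gives up physics in favour of data, however wrong the equations are. The gate is what yields part (c).
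\end{remark}

\begin{remark}[Relation to other self-tuning rules]
Parts (a) and (c) describe the behaviour of a pre-test estimator \cite{bancroft}, which uses the parametric fit unless a test rejects it. CGGS achieves this in one run, with no explicit test or variance estimate. Related ideas are the square-root lasso \cite{belloni}, which needs no noise level, early stopping based on the variance of sample gradients \cite{mahsereci}, and selection of weight decay from a prescribed loss threshold \cite{single}.
\end{remark}

\section{General features and linear physics}\label{sec:lin}

The threshold is not special to the grid or to the SEIR operator. Consider a model that is linear in $\theta\in\mathbb R^d$, such as a network with frozen hidden layers, together with a linear equation satisfied by the truth $\theta^\circ$. With Euclidean norms, let
\[
\ell_i=\tfrac12(\ip{x_i}\theta-y_i)^2,\qquad y_i=\ip{x_i}{\theta^\circ}+\xi_i,\qquad \Lp=\tfrac12\|M(\theta-\theta^\circ)\|^2 .
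\]
The $\xi_i$ are independent $\mathcal N(0,\nu^2)$. The features $x_i$ and the matrix $M$ are deterministic, and $M$ is arbitrary. Let $X$ have rows $x_i$, let $H=X^\top X/n$, and let $d_e=\tr H/\|H\|_{op}$ be the effective dimension.

\begin{thm}[The same threshold for linear physics]\label{thm:linear}
Fix $\rho$, $\kappa$ and $\nu$. Suppose that $\max_i\|x_i\|^2=O(\tr H)$, $d=o(n)$ and $\log n=o(d_e)$. With probability tending to one over the data, almost surely on the event that $\theta_k$ converges, its limit $\theta$ satisfies
\begin{align*}
\|h(\theta)\|&\le\frac{\epsilon}{s_*-\sqrt\rho-o(1)} &&\text{if }\rho<\rho_*,\\
\frac1n\|X(\theta-\theta^\circ)\|^2&\ge(1-a-o(1))^2\,\frac{\nu^2d_e}{n} &&\text{if }\rho>\rho_* .
\end{align*}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:general} and convexity, $\theta$ minimizes $\Ld+\lambda\Lp$ for some $\lambda\ge0$. Hence $e=X(\theta-\theta^\circ)$ minimizes $\|e-\xi\|^2+n\lambda\mathcal P(e)$ over the range of $X$. Here $\mathcal P(e)=\min\{\|Mv\|^2:Xv=e\}$ is a nonnegative quadratic form. These minimizers form a family of ordered linear smoothers in the sense of Kneip \cite{kneip}, which gives bounds uniform in $\lambda$, as follows.

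Choose an orthonormal basis $w_1,\dots,w_n$ that starts with a basis of $\ker X^\top$ and continues with eigenvectors of $\mathcal P$, in decreasing order of eigenvalue. It depends on neither $\xi$ nor $\lambda$, and
\[
\xi-e=\sum_ic_i\ip{w_i}\xi w_i,\qquad 1\ge c_1\ge\dots\ge c_n\ge0,
\]
with $c_i=1$ on $\ker X^\top$. Thus $\|e\|^2=O_P(d)$ uniformly in $\lambda$. Also, $-g=X^\top(\xi-e)/n$ is a convex combination of the partial sums
\[
Z_j=\frac1n\sum_{i\le j}\ip{w_i}\xi X^\top w_i,\qquad0\le j\le n .
\]
The summands are independent and symmetric, so L\'evy's inequality gives $\mathbb P(\max_j\|Z_j\|>t)\le2\,\mathbb P(\|Z_n\|>t)$. The variable $\|Z_n\|^2=\|X^\top\xi\|^2/n^2$ has mean $\tau_H^2=\nu^2\tr H/n$ and variance at most $2\tau_H^4/d_e$. Therefore $\|Z_n\|=(1+o_P(1))\tau_H$ and $\|g\|\le(1+o_P(1))\tau_H$.

The bounds on $\|x_i\|$ and $\|e\|$, with Chebyshev's inequality and Lemma~\ref{lem:conc}, give
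\begin{align*}
A&=n^{-2}\sum_i\|x_i\|^2(\xi_i-e_i)^2=(1+o_P(1))\tau_H^2,\\
\Lambda^2&\le2(\rho n)^{-2}\Bigl(n\|H\|_{op}\max_i\xi_i^2+\|e\|^2\max_i\|x_i\|^2\Bigr)=o_P(\tau_H^2).
\end{align*}
By \eqref{eq:Gamma}, $\delta=o_P(1)$ and $r\le\sqrt\rho+o_P(1)$. The first claim now follows from Theorem~\ref{thm:general}(b). Theorem~\ref{thm:general}(a) gives $\|g\|\le(a+o_P(1))\tau_H$. Hence
\[
\bigl(\|H\|_{op}\|e\|^2/n\bigr)^{1/2}\ge\|X^\top e\|/n\ge\|Z_n\|-\|g\|\ge(1-a-o_P(1))\tau_H,
\]
which is the second claim.
\end{proof}

\section{Conclusion}

We asked when conflict-gated training enforces the differential equation. In the models studied here, it does so when each step uses less than the fraction $s_*^2$ of the data, and it fits the noise when each step uses more. For the SEIR model, crossing this threshold improves the squared error from order $d/n$ to the maximum-likelihood order $1/n$. The threshold depends only on the gate. It does not depend on the noise level, the epidemiological rates or the smoothing parameter. The sharpness $\kappa$ and the batch size should therefore be chosen together, and for $\kappa=5$ the results call for batches smaller than about $5.5\%$ of the data.

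\paragraph{Limitations and future work.}
The results are asymptotic and use decreasing steps. They give no bound on training time and do not cover $\rho=\rho_*$. Boundedness is proved for $\alpha=0$ and assumed for $\alpha>0$, and Theorem~\ref{thm:linear} concerns convergent runs. The bound for a wrong model matches the rate of the raw means $\bar y$, and we do not claim minimax adaptation to small model errors. For fully trained networks, Theorem~\ref{thm:general} applies, but it locates the switch sharply only where $\delta$ is small. Determining the transition for networks whose gradient noise has few dominant directions remains open.

\end{document}
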